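# A Regret Trichotomy for Convex Bandits with Irreversible Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider bandit minimization of a separable convex cost over a known convex set $K$, under the requirement that no coordinate of the action ever decreases. No-regret algorithms are known for intervals and for envy-freeness polytopes, but the achievable regret on general feasible sets has remained open. We show that for smooth costs and every polytope with more than one point, the minimax regret is $T^{2/3}$, $T^{5/7}$ or $T$, up to logarithmic factors. The first rate holds exactly when $K$ is a lattice. For Lipschitz costs and arbitrary compact convex sets, the only possible rates are $T^{3/4}$ and $T$. We also identify an exchange property of $K$ that is necessary and sufficient for sublinear regret from every starting point. It holds for all convex constraints on pairs of coordinates and for all polymatroids, including a single budget. Two budgets can already force linear regret, even without noise.

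## 1 INTRODUCTION

Bandit convex optimization models repeated decisions whose cost is revealed only through noisy evaluations. When the learner may move freely, the shape of the feasible set has no effect on the exponent of the regret: $\tilde O(\sqrt T)$ is attainable on every compact convex set (Agarwal et al., 2011).

The problem changes when decisions cannot be taken back. Salem et al. (2021) study a learner that assigns a scalar decision to each of $N$ groups and may never lower any of them. Their feasible set is an *envy-freeness polytope*, defined by inequalities $x_j-x_i\le s_{ij}$, and their algorithm relies on this form. They leave open what regret is achievable for trajectory-constrained problems beyond this polytope.

In this work, we answer that question for monotone trajectories and separable convex costs. The new difficulty is that raising one coordinate may use up room that another coordinate later turns out to need. We show that this can change the regret in only a few ways, and we relate them to the geometry of the feasible set.

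**Motivating Applications:** An employer learning how to set pay across roles generally cannot cut salaries, and must respect pay ratios or a total budget. An operator learning where to install capacity cannot recover what has been built, and faces limits on money and on power. Neither feasible set is an envy-freeness polytope.

**Related Work:** Chen (2021) and Jia et al. (2021) proved that the minimax regret with monotone actions is $\tilde\Theta(T^{3/4})$ for one-dimensional unimodal Lipschitz rewards. Our polynomial lower bounds adapt their stopped change-of-measure argument. Jia et al. (2022) treat further one-dimensional classes, where the exponent $5/7$ arises for smooth unimodal rewards that need not be concave.

The closest work is that of Salem et al. (2021), which builds on Gupta and Kamble (2021). On envy-freeness polytopes, they obtain $\tilde O(\sqrt T)$ regret for smooth convex costs satisfying the Polyak–Łojasiewicz (PL) inequality. They list the noisy problem without the PL inequality as open. Like them, we estimate slopes from points that have already been passed.

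We also use classical ideas from offline optimization. These are the lattice argument of Topkis (1978), greedy allocation on polymatroids (Edmonds, 1970; Federgruen and Groenevelt, 1986), persistency (Nemhauser and Trotter, 1975), and the doubling of variables in two-variable systems (Hochbaum et al., 1993).

**Contributions:**

1. We determine all possible regret exponents: $2/3$, $5/7$ and $1$ for smooth costs on polytopes, and $3/4$ and $1$ for Lipschitz costs on compact convex sets.
2. We give a reduction showing that sublinear regret of any order, even with exact feedback, implies regret $\tilde O(T^{5/7})$ for smooth costs with noisy feedback. The bound depends on $K$ only through its ambient dimension.
3. We characterize the sets that are learnable from every starting point by an exchange property.
4. We verify this property constructively for lattices, pairwise constraints and polymatroids, and show that it can fail for two budgets.

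## 2 PROBLEM STATEMENT

Let $K\subseteq[0,1]^N$ be a known nonempty compact convex set, and let $f(x)=\sum_{i=1}^N f_i(x_i)$ be an unknown cost. In round $t$, the learner selects $x_t\in K$ and observes $f_i(x_{t,i})+\xi_{t,i}$ for every $i$. Whatever is observed, the actions must satisfy
$$x_1\le x_2\le\dots\le x_T .$$
Inequalities between vectors, including strict ones, hold in every coordinate. We write $\wedge$ and $\vee$ for coordinatewise minimum and maximum, $[x,w]=\{y:x\le y\le w\}$, and $K_x=\{y\in K:y\ge x\}$. Starting from an existing decision $x$ amounts to replacing $K$ by $K_x$.

**Goal:** Let $f^*=\min_K f$, and call $f(x)-f^*$ the *gap* of $x$. We seek to minimize
$$R_T=\mathbb E\sum_{t=1}^T\big(f(x_t)-f^*\big).$$

**Assumptions:** We consider two classes of costs:

- $\mathcal F_1$: each $f_i$ is convex and 1-Lipschitz on $[0,1]$.
- $\mathcal F_2$: in addition, each $f_i$ has a 1-Lipschitz derivative.

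Every gap is therefore at most $N$. We extend each $f_i$ to $\mathbb R$ by its tangents at the endpoints. This allows us to translate the least element of $K$, when there is one, to the origin.

Our upper bounds hold for conditionally 1-sub-Gaussian noise. We write $R_T^*(K,\mathcal F)$ for the minimax regret under independent standard Gaussian noise.

**Geometric Notions:** We call $K$ a *lattice* if it is closed under $\wedge$ and $\vee$. Envy-freeness polytopes are lattices.

Our second notion involves neither noise nor a horizon. Suppose that $K$ has a least element $z_0$, and let $\phi$ be separable, convex and piecewise linear. A *planner* is a deterministic rule that starts at $z_0$. At its current point $z_s$, it sees each $\phi_i$ on $[z_{0,i},z_{s,i}]$, together with the right derivative at $z_{s,i}$. Based on its history, it either stops or selects $z_{s+1}\in K_{z_s}$.

**Definition 1.** $K$ is *navigable* if it has a least element and the following holds. For every finite family $\Phi$ of such functions and every $\eta>0$, some planner stops, on each $\phi\in\Phi$, at a point $z$ with $\phi(z)\le\min_K\phi+\eta$. We call such a planner *$\eta$-accurate* for $\Phi$.

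Our third notion involves only linear costs.

**Definition 2.** For $x\in K$ and $g\in\mathbb R^N$, a point $z\in K_x$ is *$(x,g)$-persistent* if
$$\forall y\in K_x\quad\exists y'\in K\cap[z,\,z\vee y]:\qquad \langle g,y'\rangle\le\langle g,y\rangle. \tag{1}$$
$K$ has the *exchange property at $x$* if, for every $g$, either $x$ minimizes $\langle g,\cdot\rangle$ on $K_x$, or there are $(x,g)$-persistent points $z\ne x$ arbitrarily close to $x$.

Condition (1) says that any competitor $y$ can be adjusted to accommodate $z$ at no extra cost, without raising a coordinate beyond both $y$ and $z$.

## 3 PROPOSED ALGORITHMS

**Sampling Model:** Assume that the least element of $K$ is $0$. For the class $\mathcal F_\beta$ with $\beta\in\{1,2\}$, fix an integer $m\ge1$ and set
$$h=2^{-m},\qquad \epsilon=h^\beta,\qquad \Lambda=\ln(32NT^2),\qquad n=\lceil2\Lambda/\epsilon^2\rceil .$$
Each coordinate uses the grid
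$$u_0=0,\qquad u_1=\epsilon,\qquad u_{k+1}=u_k+\min\{u_k,h\}\quad(k\ge1).$$
The cell lengths $\Delta_k=u_{k+1}-u_k$ satisfy $\epsilon\le\Delta_k\le h$ and $\Delta_{k+1}\le2\Delta_k$. At most $2/h$ grid points lie in $[0,1]$, and at most $m+1$ cells lie in $[0,h]$.

Our algorithms travel along increasing line segments in $K$, and use rounds only when they *pause*. A pause for $(i,k)$ plays the current point, whose $i$-th coordinate is $u_k$, for $n$ rounds. It records the average $\hat f_{i,k}$ of the observations of $f_i$.

**Algorithm Design:** We run a planner on an artificial cost whose slopes are fixed one cell at a time, using lower confidence bounds. Set $a_{i,0}=-1$ and
$$a_{i,k}=\left\lfloor\min\left\{1,\ \max\left\{a_{i,k-1},\ \max_{j<k}\frac{\hat f_{i,k}-\hat f_{i,j}-2\epsilon}{u_k-u_j}\right\}\right\}\right\rfloor_\epsilon, \tag{2}$$
where $\lfloor\cdot\rfloor_\epsilon$ rounds down to a multiple of $\epsilon$. The *surrogate* $\phi_i$ has $\phi_i(0)=0$ and slope $a_{i,k}$ on $[u_k,u_{k+1}]$. Its most recent slope is continued over the cells that have not yet been reached.

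Every surrogate belongs to the finite family $\Phi_h$ of separable convex functions whose components vanish at $0$, have breakpoints at grid points in $[0,1]$, and have slopes in $\epsilon\mathbb Z\cap[-1,1]$. Information shown to the planner is never revised, so the planner faces an exact instance from $\Phi_h$.

The surrogate need not be within $O(\epsilon)$ of $f$. What we use is that its slopes are $O(\epsilon)$-approximate subgradients of $f$, with an error that does not accumulate across cells.

**Case 1: $K$ is navigable.**

> **Algorithm 1.** Input: a planner that is $\epsilon^2$-accurate for $\Phi_h$.
>
> 1. At the origin, pause for $(i,0)$ for every $i$.
> 2. Show the planner the surrogate up to the current point, including its right derivatives.
> 3. If the planner selects a new point, travel to it. Whenever a coordinate $i$ first reaches a grid point $u_k$, pause for $(i,k)$ and compute (2). Return to Step 2.
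> 4. If the planner stops, play the current point in all remaining rounds.

**Case 2: $K$ is a lattice and $\beta=2$.** Here we can skip most grid points while the gap is large. For $x_i\in[u_k,u_{k+1})$, define
$$b_i=-1\ \text{ if }k=0,\qquad b_i=\frac{\hat f_{i,k}-\hat f_{i,k-1}-2\epsilon}{\Delta_{k-1}}\ \text{ if }k\ge1 .$$

> **Algorithm 2.** Start at $x=0$ and pause for $(i,0)$ for every $i$. In each phase $\lambda=1,\frac12,\dots,h$, repeat the following.
>
> 1. For each $i$, with $x_i\in[u_k,u_{k+1})$, set $(c_i,w_i)=(b_i,u_{k+1})$ if $x_i<h$, and $(c_i,w_i)=(b_i+11\lambda,\ x_i+\lambda)$ otherwise.
> 2. Travel to a minimizer $x^+$ of $\langle c,\cdot\rangle$ on $K\cap[x,w]$. For each $i$, pause on the way at the last two grid points not exceeding $x_i^+$, unless they have already been sampled.
> 3. Set $x=x^+$. If $x^+<w$, end the phase.
>
> From the resulting point $\bar x$, run Algorithm 1 afresh on $K_{\bar x}-\bar x$, using the planner of Lemma 1 in Appendix A.1.

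Step 2 ensures, by induction, that the estimates needed for $b_i$ are always available.

## 4 THEORETICAL RESULTS

We now state our main theorems, which are proved in Appendix A. In Theorems 1 and 4, the implied constants may depend on $K$.

**Theorem 1 (Classification).** *Let $K$ be a compact convex set with more than one point. Then*
$$R_T^*(K,\mathcal F_1)=\begin{cases}\tilde\Theta(T^{3/4})&\text{if $K$ is navigable,}\\ \Theta(T)&\text{otherwise.}\end{cases}$$
*If $K$ is also a polytope, then*
$$R_T^*(K,\mathcal F_2)=\begin{cases}\tilde\Theta(T^{2/3})&\text{if $K$ is a lattice,}\\ \tilde\Theta(T^{5/7})&\text{if $K$ is navigable and not a lattice,}\\ \Theta(T)&\text{otherwise.}\end{cases}$$

**Theorem 2 (Geometric criterion).** *Let $x\in K$.*

*(a) If $K_x$ is navigable, then $K$ has the exchange property at $x$.*

*(b) If $K$ has the exchange property at every point of $K_x$, then $K_x$ is navigable.*

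Thus, for either cost class, sublinear regret is possible from every starting point if and only if the exchange property holds everywhere.

Every lattice is navigable by Proposition 1 below. Hence Theorem 1 follows from the next two results and the trivial bound $R_T\le NT$.

**Theorem 3 (Upper bounds).** *If $K$ is navigable, then for a suitable $h$, Algorithm 1 satisfies*
$$R_T=O\big(N^{5/4}T^{3/4}\Lambda^{1/4}\big)\ \text{ on }\mathcal F_1,\qquad R_T=O\big(N^{9/7}T^{5/7}\Lambda^{2/7}\big)\ \text{ on }\mathcal F_2 .$$
*If $K$ is a lattice, then for a suitable $h$, Algorithm 2 satisfies $R_T=O(N^{5/3}T^{2/3}\Lambda^{4/3})$ on $\mathcal F_2$. All implied constants are absolute.*

**Theorem 4 (Lower bounds).** *Let $K$ have more than one point.*

*(a) If $K$ is not navigable, then $R_T^*(K,\mathcal F_2)=\Omega(T)$. The same holds with exact feedback.*

*(b) We always have $R_T^*(K,\mathcal F_2)=\Omega(T^{2/3})$ and $R_T^*(K,\mathcal F_1)=\Omega(T^{3/4})$.*

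*(c) If $K$ is a polytope and not a lattice, then $R_T^*(K,\mathcal F_2)=\Omega(T^{5/7})$.*

The two exponents for smooth costs have a simple explanation. Reaching a final gap of order $h^2$ can require $1/h$ pauses of length $h^{-4}$. On a lattice, this care is needed only once the gap is $O(h)$, so the regret is about $h^{-4}+h^2T$. On any other polytope, different coordinates can compete on equal terms, and the learner must advance slowly while the gap is still constant. The regret is then about $h^{-5}+h^2T$.

## 5 EXAMPLES

**Proposition 1.** *The following sets have the exchange property at every point:*

1. *compact convex lattices;*
2. *subsets of $[0,1]^N$ defined by closed convex constraints that each involve at most two coordinates;*
3. *polymatroids and their positive coordinate rescalings.*

*Lattices and polymatroids are therefore navigable, as are sets of the second kind that have a least element.*

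The proof supplies explicit planners. In the first two cases, each planner step solves one convex program with at most $2N$ variables.

The first case gives regret $\tilde O(T^{2/3})$ in the setting of Salem et al. (2021) without the PL inequality. The third includes every single budget $\{x\in[0,1]^N:\sum_ip_ix_i\le B\}$ with $p>0$. In particular, the triangle $\{x\ge0:x_1+x_2\le1\}$ has minimax regret $\tilde\Theta(T^{5/7})$ for smooth costs.

**Proposition 2.** *The polytope*
$$K=\{x\in[0,1]^4:\ 4x_1+3x_2+5x_3\le1,\ \ 3x_1+4x_2+5x_4\le1\}$$
*is not navigable. On this set, every algorithm has worst-case regret $\Omega(T)$ over a fixed finite family of smooth, strongly convex costs, even with exact feedback.*

The $\tilde O(\sqrt T)$ guarantee for envy-freeness polytopes therefore has no sublinear analogue for general polytopes, even under strong convexity.

## 6 CONCLUSION

We have determined the possible regret exponents for separable convex bandits with irreversible decisions, on all compact convex sets for Lipschitz costs and on all polytopes for smooth costs. For smooth costs on curved navigable sets that are not lattices, our results only place the exponent in $[2/3,5/7]$. Other open directions are the optimal dependence on $N$ and an exact local criterion for navigability from one prescribed starting point.

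# Appendix

## A PROOFS

### A.1 Proof of Theorem 2

#### A.1.1 Necessity

Suppose that $K_x$ is navigable and that $x$ does not minimize $\langle g,\cdot\rangle$ on $K_x$. Take any $r>0$ small enough that $K\cap[x,x+r\mathbf 1]$ contains no minimizer. The gap on this compact set is then at least some $\eta_0>0$. We show that
$$S=\{z\in K_x:\|z-x\|_\infty=r\}$$
contains an $(x,g)$-persistent point, which proves part (a).

Suppose that it does not. For each $z\in S$, choose $y\in K_x$ for which (1) fails. For $\tau>0$, define
$$\phi^{z,\tau}(v)=\langle g,v\rangle+\frac1\tau\sum_i\big(v_i-(z\vee y)_i-\tau\big)_+ .$$
Note that $\phi^{z,\tau}(y)=\langle g,y\rangle$. We claim that for some $\tau=\tau_z$,
$$\eta_z:=\min\{\phi^{z,\tau}(v):v\in K,\ v\ge z-\tau\mathbf 1\}-\langle g,y\rangle>0. \tag{3}$$
Otherwise, the minimizers in (3) have a limit point $v$ as $\tau\to0$. This point lies in $K\cap[z,z\vee y]$ and satisfies $\langle g,v\rangle\le\langle g,y\rangle$, contrary to the choice of $y$.

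Cover $S$ by finitely many open $\ell_\infty$-balls with centers $z$ and radii $\tau_z$. Let $\Phi$ consist of $\langle g,\cdot\rangle$ and the corresponding functions $\phi^{z,\tau_z}$. Take an $\eta$-accurate planner for $\Phi$, with $\eta$ smaller than $\eta_0$ and these finitely many $\eta_z$.

On the linear cost, the planner must leave $[x,x+r\mathbf 1]$. Let it first do so by moving from $z_s$ to $z_{s+1}$. This segment meets $S$ at some point $z'$, and $\|z'-z\|_\infty<\tau_z$ for one of the chosen centers $z$.

Since $z_s\le z'<z+\tau_z\mathbf 1$, the planner sees the same data on $\phi^{z,\tau_z}$ up to step $s$. It therefore moves to $z_{s+1}\ge z-\tau_z\mathbf 1$ on that cost too. By (3), its final gap is at least $\eta_z>\eta$, a contradiction. ∎

#### A.1.2 Sufficiency

Given $x\in K$, $g\in\mathbb R^N$ and $w>x$, an *exchange step* is an $(x,g)$-persistent point $z\le w$ such that either $z_i=w_i$ for some $i$, or $z$ minimizes $\langle g,\cdot\rangle$ on $K_z$. Part (b) follows by applying the next two lemmas to $K_x$.

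**Lemma 1.** *Suppose that $K$ has a least element $z_0$ and that exchange steps always exist. Then every finite family $\Phi$ has a planner that stops at an exact minimizer. Each of its iterates $z_s$ minimizes $\phi$ on $K\cap[z_0,z_s]$.*

*Proof.* At the current point $x$, let $g$ be the vector of right derivatives. Let $w_i$ be the first breakpoint above $x_i$ among all members of $\Phi$, or $2$ if there is none. The planner moves to an exchange step $z$, and stops there if $z<w$. Every other step brings a coordinate to a new breakpoint, so the planner terminates.

Define
$$\rho_i(v)=\phi_i(v)-\phi_i(x_i)-g_i(v-x_i).$$
This function vanishes on $[x_i,w_i]$ and is nondecreasing on $[x_i,\infty)$. For $y$ and $y'$ as in (1), we therefore have $\rho_i(y_i')\le\rho_i(z_i\vee y_i)=\rho_i(y_i)$, and hence $\phi(y')\le\phi(y)$. Induction over the steps gives
$$\forall y\in K\quad\exists y'\in K\cap[z_s,z_s\vee y]:\qquad\phi(y')\le\phi(y). \tag{4}$$
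If $y\le z_s$, then $y'=z_s$, which proves the last claim of the lemma.

Equation (4) also shows that $\min_{K_{z_s}}\phi=\min_K\phi$. At the final point $z$, every $y\in K_z$ satisfies $\phi(y)-\phi(z)\ge\langle g,y-z\rangle\ge0$. Thus $z$ minimizes $\phi$ on $K$. ∎

**Lemma 2.** *Exchange steps always exist if and only if the exchange property holds at every point.*

*Proof.* Suppose that exchange steps exist, and take $w=x+r\mathbf 1$. The step lies within distance $r$ of $x$, and it can equal $x$ only if $x$ is a minimizer on $K_x$. This is the exchange property.

For the converse, first note that persistence is transitive. If $z$ is $(x,g)$-persistent and $z'$ is $(z,g)$-persistent, two applications of (1) turn any $y\in K_x$ into a feasible point of no greater cost in $[z',z'\vee z\vee y]=[z',z'\vee y]$.

The $(x,g)$-persistent points in $[x,w]$ include $x$. They form a compact set, as is seen by taking limits in (1). Choose one, $z$, with the largest coordinate sum. If $z$ were not an exchange step, then $z<w$ and $z$ would not be a minimizer on $K_z$. The exchange property at $z$ would give a $(z,g)$-persistent point $z'\ne z$ with $z'\le w$. By transitivity, this contradicts the choice of $z$. ∎

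### A.2 Proof of Proposition 1

By Lemma 2, it suffices to construct an exchange step for each $(x,g,w)$.

**Lattices.** Let $z$ minimize $\langle g,\cdot\rangle$ on $K\cap[x,w]$. For $y\in K_x$, we have $y\wedge z\in K\cap[x,w]$, so
$$\langle g,y\vee z\rangle=\langle g,y\rangle+\langle g,z-y\wedge z\rangle\le\langle g,y\rangle .$$
Thus (1) holds with $y'=y\vee z$. If $z<w$, convexity shows that $z$ is a minimizer on all of $K_x$. Finally, a compact lattice has a least element, namely a minimizer of the coordinate sum.

**Pairwise constraints.** Write the constraints as a possibly infinite family of inequalities $av_i+bv_j\le e$. Those with $a,b\le0$ hold automatically above $x$ and can be ignored. Call a remaining inequality a *capacity* if $a,b\ge0$, and a *comparison* if $ab<0$. The solution set of a comparison is closed under $\wedge$ and $\vee$.

Let $D$ be the set of pairs $(p,q)$ with $x\le p\le q\le\mathbf 1$ such that:

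- $p$ and $q$ both satisfy every comparison;
- $ap_i+bq_j\le e$ and $aq_i+bp_j\le e$ for every capacity.

The set $D$ is compact and convex, and it contains $(y,y)$ for all $y\in K_x$. If $(p,q)\in D$, then both $p$ and $(p+q)/2$ belong to $K_x$.

Minimize $\langle g,p+q\rangle$ over $D\cap\{p\le w\}$. Then move $p$ and $q$ at equal speed toward their midpoint, until either $p_i=w_i$ for some $i$ or $p=q$. This preserves feasibility and the objective value. We claim that the resulting $z=p$ is an exchange step.

If $p<w$, then $p=q$. By convexity, $(p,p)$ minimizes the objective on all of $D$, so $p$ minimizes $\langle g,\cdot\rangle$ on $K_x$.

To prove persistence, fix $y\in K_x$ and let $y'=(y\vee p)\wedge q\in[p,p\vee y]$. We check two facts.

- *$y'\in K$.* Comparisons are preserved by $\wedge$ and $\vee$. For a capacity, if $y_i'>y_i$, then $y_i'=p_i$ and $y_j'\le q_j$, so it holds. The case $y_j'>y_j$ is symmetric. Otherwise it follows from the feasibility of $y$.
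- *$(p\wedge y,\,q\vee y)\in D$.* Comparisons are again preserved. For a capacity, $a(p_i\wedge y_i)+b(q_j\vee y_j)$ is at most $ap_i+bq_j$ if $q_j\ge y_j$, and at most $ay_i+by_j$ otherwise. The other inequality is symmetric.

Since $p\wedge y\le w$, optimality gives $\langle g,\,p\wedge y+q\vee y\rangle\ge\langle g,p+q\rangle$. The identity
$$p\wedge y+y'+q\vee y=p+y+q$$
now yields $\langle g,y'\rangle\le\langle g,y\rangle$.

**Polymatroids.** We use the defining properties of a polymatroid (Edmonds, 1970). It is compact and downward closed in $\mathbb R_+^N$, and for each $v\ge0$, all maximal elements of $K\cap[0,v]$ have the same coordinate sum.

Call $j$ *free* if $y_j>x_j$ for some $y\in K_x$. If no free coordinate has $g_j<0$, then $x$ is a minimizer on $K_x$, and we return it. Otherwise, take the free coordinate $i$ with the smallest $g_i$. Raise it until it reaches $w_i$ or can rise no further, and call the result $z$.

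Given $y\in K_x$, let $y'\ge z$ be maximal in $K\cap[0,z\vee y]$. Then $\sum_jy_j'\ge\sum_jy_j$. For $j\ne i$, we have $y_j'\le y_j$, with strict inequality only if $j$ is free. Hence
$$\langle g,y'-y\rangle\le g_i\sum_j(y_j'-y_j)\le0,$$
so $z$ is persistent.

If $z_i<w_i$, then $i$ is no longer free, and we repeat from $z$. By transitivity, at most $N$ repetitions produce an exchange step. Finally, Definition 2 is invariant under positive rescaling of the coordinates. ∎

### A.3 Proof of Theorem 3 (Case 1)

For the analysis, we let the interaction continue beyond round $T$ until all pauses are complete. Our choices of $h$ satisfy $h\ge1/(4T)$, so either algorithm forms at most $4N/h\le16NT$ estimates.

Each pause begins at a stopping time, so its estimate has error greater than $\epsilon$ with probability at most $2e^{-n\epsilon^2/2}\le2e^{-\Lambda}$. With probability at least $1-1/T$, every estimate therefore satisfies
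$$|\hat f_{i,k}-f_i(u_k)|\le\epsilon. \tag{5}$$
The complementary event contributes at most $N$ to $R_T$. We assume (5) from now on.

#### A.3.1 Approximate subgradients

**Lemma 3.** *For every computed slope $a_{i,k}$, every $z\in[u_k,u_{k+1}+\epsilon]$ and every $y\ge0$,*
$$f_i(z)-f_i(y)\le a_{i,k}(z-y)+20\epsilon .$$

*Proof.* Let $\psi(v)=f_i(v)-a_{i,k}v$, which is convex and 2-Lipschitz. By (5), each ratio in (2) is at most the corresponding secant slope of $f_i$. The cap at $1$ is thus inactive, and by induction $a_{i,k}$ is at most the right derivative of $f_i$ at $u_k$.

It follows that $\psi$ is nondecreasing on $[u_k,\infty)$, and that its minimum $\psi^*$ on $[0,\infty)$ is attained at some $y_0\in[0,u_k]$. We must show that $\psi(z)\le\psi^*+20\epsilon$. From (2) and (5),
$$\psi(u_k)-\psi(u_j)\le4\epsilon+\epsilon(u_k-u_j)\le5\epsilon\qquad(j\le k). \tag{6}$$

If $\beta=1$, all cells have length $\epsilon$. Some $u_j$ with $j\le k$ is within $\epsilon$ of $y_0$, and $z$ is within $2\epsilon$ of $u_k$. Hence $\psi(z)\le\psi^*+11\epsilon$.

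If $\beta=2$, then either $y_0=0$ or $\psi'(y_0)=0$. In both cases, some $j\le k$ satisfies $\psi(u_j)\le\psi^*+h^2$. By (6), $\psi(u_k)\le\psi^*+6\epsilon$.

For $k\ge1$, convexity and (6) give $\psi'(u_{k-1})\le5\epsilon/\Delta_{k-1}$. Smoothness then gives
$$\psi(u_{k+1})-\psi(u_k)\le\Delta_k\left(\frac{5\epsilon}{\Delta_{k-1}}+2h\right)\le12\epsilon .$$
For $k=0$, this difference is at most $2\Delta_0=2\epsilon$. Moving a further distance $\epsilon$ adds at most $2\epsilon$, which proves the claim. ∎

**Lemma 4.** *Let $z$ be an iterate of the planner in Algorithm 1, and let $\phi$ be the surrogate once all pauses up to $z$ are complete. If $y\in K$ satisfies $\phi(z+\epsilon(y-z))\ge\phi(z)-\epsilon^2$, then $f(z)\le f(y)+21N\epsilon$.*

*Proof.* Let $p=z+\epsilon(y-z)$, and write $\phi_i(p_i)-\phi_i(z_i)=v_i(p_i-z_i)$. Suppose that $z_i\in[u_k,u_{k+1})$. If $p_i\ge u_k$, we can take $v_i=a_{i,k}$. Otherwise, $|p_i-z_i|\le\epsilon$ implies that $z_i\le u_k+\epsilon$ and that $v_i$ is a convex combination of $a_{i,k-1}$ and $a_{i,k}$.

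In either case, Lemma 3 gives $f_i(z_i)-f_i(y_i)\le v_i(z_i-y_i)+20\epsilon$. Sum over $i$ and use $\langle v,z-y\rangle=(\phi(z)-\phi(p))/\epsilon\le\epsilon$. ∎

#### A.3.2 Bounding the cumulative regret

At every step, the data shown to the planner agree with the current surrogate, which belongs to $\Phi_h$. Since $\Phi_h$ is finite and the planner is deterministic, it stops after boundedly many steps, at an $\epsilon^2$-minimizer of the final surrogate. By Lemma 4, the true gap there is at most $21N\epsilon$.

There are at most $2N/h$ pauses, each with regret at most $Nn$. Hence
$$R_T\le\frac{2N^2n}{h}+21N\epsilon T+N=O\big(N^2\Lambda h^{-2\beta-1}+Nh^\beta T\big).$$
If $T\le N\Lambda$, the claimed bounds follow from $R_T\le NT$. Otherwise, take $h$ to be the largest power of two not exceeding $\min\{\frac12,(N\Lambda/T)^{1/(3\beta+1)}\}$. ∎

### A.4 Proof of Theorem 3 (Case 2)

We again assume (5). If $x_i\in[u_k,u_{k+1})$, then
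$$0\le f_i'(v)-b_i\le10\epsilon/\Delta_k\qquad\text{for all }v\in[u_k,u_{k+1}]. \tag{7}$$
For $k=0$, this follows from $|f_i'|\le1$. For $k\ge1$, convexity gives the left inequality. The difference is at most $4\epsilon/\Delta_{k-1}+2h$, which gives the right inequality because $\Delta_k\le2\Delta_{k-1}$ and $h\le\epsilon/\Delta_k$.

#### A.4.1 Bounding the irreversible loss

Let $V(x)=\min_{K_x}f$. For a move from $x$ to $x^+$, define its error as
$$e=\sum_i\big(f_i'(x_i^+)-c_i\big)_+(x_i^+-x_i).$$
We claim that
$$f(x^+)\le f(x)+e,\qquad V(x^+)\le V(x)+e. \tag{8}$$
The first inequality follows from convexity and $\langle c,x^+-x\rangle\le0$.

For the second, let $y$ attain $V(x)$, and put $d=y\vee x^+-y=x^+-y\wedge x^+$. Then $0\le d\le x^+-x$. Also, $\langle c,d\rangle\le0$, because $y\wedge x^+\in K\cap[x,w]$. Whenever $d_i>0$, we have $y_i+d_i=x_i^+$. Therefore
$$V(x^+)-V(x)\le f(y+d)-f(y)\le\sum_if_i'(x_i^+)d_i\le e .$$

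A coordinate with $x_i\ge h$ contributes nothing to $e$, since (7) gives $f_i'(x_i^+)\le b_i+10h+\lambda\le c_i$. A coordinate with $x_i<h$ stays within its closed cell during the move. By (7), it contributes at most $10\epsilon$ per cell over the whole run. The errors of all moves thus sum to at most
$$E=10N(m+1)\epsilon\le10Nh .$$
In particular, $V(x)\le f^*+E$ throughout the phases.

#### A.4.2 Bounding the gap in each phase

When phase $\lambda$ ends, we have $x^+<w$, so $x^+$ minimizes $\langle c,\cdot\rangle$ on all of $K_x$. By (7), $f_i'(x_i^+)\ge c_i-11\lambda$ for every $i$. Hence, for $y\in K_{x^+}$,
$$f(y)-f(x^+)\ge\langle c-11\lambda\mathbf 1,\ y-x^+\rangle\ge-11N\lambda .$$
The gap at the end of the phase is therefore at most $E+11N\lambda$.

By (8), every iterate in a phase $\lambda<1$ has gap at most $2E+22N\lambda\le42N\lambda$. This bound is trivial for $\lambda=1$. By convexity, it also holds at the pauses between iterates.

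#### A.4.3 Bounding the cumulative regret

Each move other than the last of its phase has $x_i^+=w_i$ for some $i$. Such moves with $x_i\ge h$ number at most $N/\lambda$ in phase $\lambda$. Those with $x_i<h$ number at most $N(m+1)$ over all phases, and have gap at most $N$.

A move involves at most $2N$ pauses. Including the initial pauses, the regret over the phases is at most
$$N^2n+2Nn\left(\sum_\lambda\frac{2N}{\lambda}\cdot42N\lambda+N^2(m+1)\right)=O(N^3mn).$$

In the subsequent run of Algorithm 1, Lemma 1 shows that each iterate $z$ minimizes the current surrogate on $K\cap[\bar x,z]$. Applying Lemma 4 with $y=\bar x$ gives
$$f(z)\le f(\bar x)+21N\epsilon\le f^*+42Nh .$$
The pauses of this run, of which there are at most $2N/h$, therefore cost at most $84N^2n$.

By Lemma 4 again, the final point has cost at most $V(\bar x)+21N\epsilon\le f^*+E+21N\epsilon$. Altogether,
$$R_T=O\big(N^3m\Lambda h^{-4}+Nmh^2T\big).$$
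If $T\le N^2\Lambda$, the claimed bound is trivial. Otherwise, take $h$ to be the largest power of two not exceeding $\min\{\frac12,(N^2\Lambda/T)^{1/6}\}$, and note that $m=O(\Lambda)$. ∎

### A.5 Proof of Theorem 4

#### A.5.1 Sets that are not navigable

Suppose first that $K$ has no least element. Then $\sum_i(x_i-\min_{y\in K}y_i)$ is bounded below on $K$ by some $c>0$. Consider the $N$ costs $f(x)=x_i$. The first action has the same distribution under all of them, and later actions are no smaller. Their regrets therefore sum to at least $cT$.

Now suppose that the least element is $0$, and fix $\Phi$ and $\eta$ for which no accurate planner exists. Continue each $\phi_i$ linearly to the left of $0$, using its right derivative there. Let $B\ge1$ bound the absolute values of all slopes, put $\tau=\min\{1,\eta/(8NB)\}$, and define
$$\tilde\phi_i(v)=\frac1\tau\int_{v-\tau}^v\phi_i(s)\,ds+\tau v^2 .$$
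On $[0,1]$, this function is strongly convex and within $2B\tau$ of $\phi_i$. Its derivative is bounded by $B+2\tau$ and is $(2B/\tau+2\tau)$-Lipschitz. Thus $\kappa\tilde\phi\in\mathcal F_2$ for $\kappa=\tau/(4B)$. Moreover, a planner that has reached $z$ can evaluate every $\tilde\phi_i(z_i)$.

Fix any algorithm, its random seed, the noise sequence (possibly zero), and a round $t$. Simulating the algorithm on $\kappa\tilde\phi$ and stopping at its $t$-th action defines a planner. This planner has gap greater than $\eta$ on some $\phi\in\Phi$. The corresponding gap for $\kappa\tilde\phi$ is at least $\kappa(\eta-4NB\tau)\ge\kappa\eta/2$.

Summing over $\phi$ and $t$ and taking expectations, we find that one of these costs has
$$R_T\ge\frac{\kappa\eta T}{2|\Phi|}. \tag{9}$$
This proves part (a). In the remaining parts, we may assume that $0$ is the least element of $K$.

#### A.5.2 The $T^{2/3}$ bound

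Choose $i$ with $b=\max_{x\in K}x_i>0$, and consider the costs $f^\pm(x)=\pm x_i$. Let $\delta=T^{-1/3}$, $s=\lfloor\delta^{-2}/16\rfloor$ and $A=\{x_{s,i}\le\delta\}$.

Stop the interaction at the first action with $x_{t,i}>\delta$ or at round $s$, whichever comes first, before observing that round's feedback. The stopped history determines $A$. Its two laws have Kullback–Leibler divergence at most $2s\delta^2\le1/8$, so Pinsker's inequality gives
$$\mathbb P_-(A)+\mathbb P_+(A^c)\ge3/4 .$$
On $A$, the regret for $f^-$ is at least $s(b-\delta)$. On $A^c$, the regret for $f^+$ is at least $(T-s)\delta$. Both quantities are $\Omega(T^{2/3})$.

#### A.5.3 The cost of crossing an interval

**Lemma 5.** *Suppose that $f^0\in\mathcal F_\beta$, a set $I$ of coordinates, numbers $\mu_i$ and constants $r,c>0$ satisfy the following conditions on $K$.*

1. *The gap of $f^0$ is at least $c$ whenever $x_i\le\mu_i+r$ for all $i\in I$.*
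2. *For each $i\in I$ and $u\in[\mu_i,\mu_i+r]$, some $f^{i,u}\in\mathcal F_\beta$ has gap at least $c(x_i-u)_+^\beta$ and differs from $f^0$ only in component $i$, by at most $(x_i-u)_+^\beta$.*

*Then $R_T^*(K,\mathcal F_\beta)=\Omega(T^{(2\beta+1)/(3\beta+1)})$.*

*Proof.* Set
$$J=\lceil T^{1/(3\beta+1)}\rceil,\qquad \delta=r/J,\qquad s=\frac{\delta^{-2\beta}}{16N^2},\qquad t_0=\frac{Js}{2}.$$
Both $t_0$ and $\delta^\beta T$ have order $T^{(2\beta+1)/(3\beta+1)}$, and $t_0\le T/2$ for large $T$. Divide each interval $(\mu_i,\mu_i+r]$ into $J$ cells of the form $(u,u+\delta]$.

Let $A$ be the event that some coordinate $i\in I$ exceeds $\mu_i+r$ by round $t_0$. If $\mathbb P_0(A)\le1/2$, then condition 1 gives regret at least $c\lfloor t_0\rfloor/2$ for $f^0$, and we are done.

Otherwise, let $A_{i,u}$ be the event that coordinate $i$ exceeds $u+\delta$ by round $t_0$, after at most $s$ rounds in $(u,u+\delta]$. On $A$, at least $J/2$ of these events occur. There are at most $NJ$ of them, so one satisfies $\mathbb P_0(A_{i,u})\ge1/(4N)$.

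Stop the interaction at the first action that either exceeds $u+\delta$ in coordinate $i$ or is the $(\lfloor s\rfloor+1)$-th action in this cell. Stop at round $T$ at the latest, and omit the last round's feedback. The stopped history determines $A_{i,u}$.

Rounds with $x_{t,i}\le u$ contribute nothing to the divergence between the laws of this history under $f^0$ and $f^{i,u}$. The divergence is therefore at most $s\delta^{2\beta}/2=1/(32N^2)$. By Pinsker's inequality, $A_{i,u}$ has probability at least $1/(8N)$ under $f^{i,u}$.

On this event, monotonicity and condition 2 force a gap of at least $c\delta^\beta$ in at least $T/2$ rounds. The regret for $f^{i,u}$ is thus at least $c\delta^\beta T/(16N)$. ∎

To complete part (b), take $i$ and $b$ as in Section A.5.2, and set
$$f^0(x)=-x_i/2,\qquad f^{i,u}(x)=f^0(x)+(x_i-u)_+ ,$$
with $I=\{i\}$, $\mu_i=0$ and $r=b/2$. The gap of $f^0$ is at least $b/4$ when $x_i\le r$. Since $x_i$ takes every value in $[0,b]$ on $K$, the gap of $f^{i,u}$ is $|x_i-u|/2$. Lemma 5 with $\beta=1$ gives $\Omega(T^{3/4})$.

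#### A.5.4 Polytopes that are not lattices

We first show that some face $F$ of $K$, possibly $K$ itself, contains points $p,q$ with $p\wedge q\notin F$. If $K$ is not closed under $\wedge$, take $F=K$.

Otherwise, there are $x,y\in K$ with $o=x\wedge y\in K$ and $x\vee y\notin K$. The vectors $x-o$ and $y-o$ are nonnegative and have disjoint supports. The polygon
$$Q=\{(s,t)\in[0,1]^2:\ o+s(x-o)+t(y-o)\in K\}$$
contains $(0,0)$, $(1,0)$ and $(0,1)$, but not $(1,1)$.

Some edge-defining inequality $as+bt\le e$ of $Q$ is therefore violated at $(1,1)$. It cannot be a side of the square, so it comes from an inequality of $K$. Let $F$ be the face where that inequality is tight. Since $a,b\le e<a+b$, we have $a,b>0$.

Take two distinct points on this edge, and let $p,q\in F$ be their images. The coordinatewise minimum of the two points lies strictly below the edge, and its image is $p\wedge q$. Hence $p\wedge q\notin F$.

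Now write $F=\{x\in K:\langle\nu,x\rangle=\gamma\}$, where $\langle\nu,x\rangle\le\gamma$ on $K$. If $F=K$, take $\nu=0$ and $\gamma=0$. Let $\mu=p\wedge q$ and $C=[\mu,p\vee q]$, and define
$$f^0(x)=\theta\big(\gamma-\langle\nu,x\rangle+\operatorname{dist}(x,C)^2\big).$$
This function is convex, and it is separable because $C$ is a box. Choose $\theta>0$ so that, on $[0,1]$, each component has a derivative that is bounded by $1/2$ and is $1/2$-Lipschitz.

The minimum of $f^0$ on $K$ is $0$, attained exactly on $F\cap C$. This compact set lies above $\mu$ and does not contain $\mu$. For small $r>0$, it is therefore disjoint from the compact set $\{x\in K:x\le\mu+r\mathbf 1\}$. This gives condition 1 of Lemma 5 with $I=\{1,\dots,N\}$.

For $u\ge\mu_i$, let
$$f^{i,u}(x)=f^0(x)+\tfrac14(x_i-u)_+^2 ,$$
which belongs to $\mathcal F_2$. One of $p$ and $q$ has $i$-th coordinate $\mu_i$, so the minimum of $f^{i,u}$ is still $0$. Its gap is thus at least $\frac14(x_i-u)_+^2$, which is condition 2. Lemma 5 with $\beta=2$ gives $\Omega(T^{5/7})$ and proves part (c). ∎

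### A.6 Proof of Proposition 2

Take $g=-\mathbf 1$, for which the origin is not optimal. Let $z$ be $(0,g)$-persistent with $\|z\|_\infty\le1/20$. We show that $z=0$.

Adding the two constraints shows that every $y'\in K$ satisfies
$$5\sum_iy_i'+2(y_1'+y_2')\le2 .$$
Apply (1) with $y=(0,0,\frac15,\frac15)$. The resulting $y'\ge z$ has coordinate sum at least $2/5$, so $z_1=z_2=0$.

Next, apply (1) with $y=(\frac14,0,0,z_4)$, which is feasible because $z_4\le1/20$. The resulting point has the form $y'=(y_1',0,z_3,z_4)$, with $y_1'\le(1-5z_3)/4$. Its coordinate sum is at most $\frac14+z_4-z_3/4$, so $z_3=0$. By symmetry, $z_4=0$.

The exchange property therefore fails at the origin, and $K$ is not navigable by Theorem 2(a). Since $K$ has a least element, (9) gives linear regret on a fixed finite family of smooth, strongly convex costs, with or without noise. ∎
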